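# Boosting, Model Selection and Oracle Efficiency in Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

MS-$L_2$Boosting selects its base procedure in each iteration by a model selection criterion, with the trace of the boosting operator as degrees of freedom. We ask how it divides its iterations among the covariates when the base procedure is a componentwise smoothing spline. Our setting is a sparse additive model with independent covariates, whose number $p$ may far exceed the sample size $n$.

For regular components, the version based on $AIC_c$ is asymptotically efficient. Its squared error matches, with constant one, the risk of an oracle which knows the effective covariates, observes each component separately and stops each one optimally. We also obtain the exact errors for $BIC$ and $gMDL$, which lose a power of $\log n$. Exact variable selection with $AIC_c$ has a sharp threshold: a cubic spline needs about $10\log p$ degrees of freedom. Finally, we show that an irregular component can be missed at a polynomial cost, and that a look-ahead selector restores efficiency without the regularity assumption.

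## 1 Introduction

Bühlmann and Yu (2003) proved that $L_2$Boosting with a smoothing spline, suitably stopped, attains the minimax rate for estimating one curve. For many covariates they proposed to fit, in each iteration, the spline which reduces the residual sum of squares most. Their later MS-$L_2$Boosting, or sparse boosting, replaces this reduction by the reduction of a model selection criterion (Bühlmann and Yu, 2005, 2006). They relate the method to the nonnegative garrote in an orthogonal linear model. Its use in nonparametric problems, which they present as a main advantage, is supported by simulation only.

With splines, the number of visits to a covariate is the smoothing parameter of that covariate. MS-$L_2$Boosting thus chooses $p$ smoothing parameters, although it has only one stopping time. Does it choose the right ones? There are reasons for doubt. The trace ignores the cost of selection (Hastie, 2007; Bühlmann and Hothorn, 2007). It is also computed from a product of polynomially many non-commuting matrices, in an order determined by the noise.

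The published theory that we know does not address this question. Bühlmann (2006) and Luo et al. (2025) treat $L_2$Boosting in high-dimensional linear models. Schulte and Rügamer (2025) study paths and numerical convergence for boosted additive models. For penalized estimators of sparse additive models there are convergence rates (Meier et al., 2009; Raskutti et al., 2012), including rates adaptive to smoothness (Yao and Zhang, 2020).

The closest results are those of Horowitz et al. (2006) for fixed $p$ and of Gregory et al. (2021) for large $p$. They construct two-step estimators of a given component which behave as if the other components were known. They allow dependent covariates, which we do not. Our result is of a different kind: an existing greedy algorithm finds the covariates and all smoothing parameters at once, and attains the oracle constant without knowing the smoothness, the sparsity or the noise variance. This extends the efficiency of $AIC$-type criteria (Shibata, 1981; Li, 1986) from prescribed families of linear estimators to operators built by data-driven selection.

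Section 2 describes the setting. Section 3 gives the exact asymptotic errors, the threshold for variable selection and the look-ahead selector. All proofs are collected in section 5.

## 2 Boosting with componentwise smoothing splines

### 2.1 The model and the base procedure

We observe

$$\mathbf Y=\mathbf f+\varepsilon,\qquad \mathbf f=\sum_{j\in S}\mathbf f_j,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2I).$$

Here $\sigma>0$ is fixed, $S\subset\{1,\ldots,p\}$ has $1\le s\le p/2$ elements, and $\mathbf f_j$ is the centered vector of values of a function $f_j$ of the $j$th covariate. We condition on the design and omit the intercept. The centered smoother for covariate $j$ has orthonormal eigenvectors $\phi_{jk}$, and we write

$$\mathcal H_j=\sum_{k=1}^{n-1}h_k\phi_{jk}\phi_{jk}^T,\qquad \mathbf f_j=\sum_k\theta_{jk}\phi_{jk},\qquad \Theta_j(k)=\sum_{l\ge k}\theta_{jl}^2 .$$

Its degrees of freedom are $\mathrm{df}=\sum_kh_k$. Throughout, $n\to\infty$, both $s$ and $\log p$ are at most $n^{o(1)}$, and the order $r\ge1$ of the smoother is fixed. The following conditions are meant uniformly in $j$.

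**(A1)** For some $d\to\infty$ with $d=n^{o(1)}$, we have $1\ge h_1\ge h_2\ge\cdots\ge0$ and $h_k\le C(d/k)^{2r}$. Moreover, $h_k\sim(1+(k/d)^{2r})^{-1}$ uniformly in $k\le\sqrt n$.

**(A2)** $\mu=\max_{j\ne j'}\max_{k,k'}|\phi_{jk}^T\phi_{j'k'}|\le n^{-1/2+o(1)}$.

**(A3)** For $j\in S$, $\Theta_j(k)\le\min\{Cnk^{-2\alpha_j}+n^{o(1)},\ n^{1+o(1)}k^{-2}\}$, with exponents $\alpha_j\ge r$ from a fixed finite set.

**(A4)** For $j\in S$, $\Theta_j(k)=(C_j+o(1))nk^{-2\alpha_j}+O(n^{o(1)})$ as $k,n\to\infty$, with $C_j$ bounded away from $0$ and $\infty$.

Condition (A3) says that $f_j$ has smoothness at least $\alpha_j$. We call the component *regular* if (A4) holds as well. This is a self-similarity condition, in the spirit of Giné and Nickl (2010). We put $\alpha=\min_{j\in S}\alpha_j$.

**Proposition 1.** *Let all covariate values be independent and uniform on $[0,1]$, and let the $f_j$ come from a fixed finite set of functions. Let $\mathcal H_j$ be the centered cubic smoothing spline against the ranks of covariate $j$, with smoothing parameter $(n/\pi d)^4$, where $d\to\infty$ and $d=n^{o(1)}$. On events of probability tending to one:*

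*(a) (A1) and (A2) hold with $r=2$;*

*(b) if $f_j''\in L_2$, then (A3) holds with $\alpha_j=2$;*

*(c) if $f_j\in C^4[0,1]$ and $f_j''(0)^2+f_j''(1)^2>0$, then (A3) and (A4) hold with $\alpha_j=5/2$.*

Thus a generic smooth function is regular. The proof also covers Latin hypercube designs on an equispaced grid, where the spline against the ranks is the ordinary smoothing spline.

### 2.2 MS-$L_2$Boosting

For an operator $\mathcal B$, put $RSS=\|\mathbf Y-\mathcal B\mathbf Y\|^2$ and $q=\mathrm{trace}(\mathcal B)$. The criterion $T(\mathcal B)$ is one of

$$\begin{aligned}
AIC_c:&\quad n\log(RSS/n)+n(n+q)/(n-q-2),\\
BIC:&\quad n\log(RSS/n)+q\log n,\\
gMDL:&\quad (n-q)\log\frac{RSS}{n-q}+q\log\frac{\|\mathbf Y\|^2-RSS}{q}.
\end{aligned}$$

These are the criteria of Bühlmann and Yu (2005), multiplied by $n$. We fix a step-size $0<\nu\le1$ and allow $M=\lfloor n^\zeta\rfloor$ iterations, where $2r/(2r+1)<\zeta<1$.

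*Step 1 (initialization).* Let $j_1$ minimize $\|\mathbf Y-\mathcal H_j\mathbf Y\|$, and set $\mathcal B_1=\nu\mathcal H_{j_1}$.

*Step 2 (selection and update).* For $m=2,\ldots,M$, set

$$j_m=\arg\min_j T\big(I-(I-\mathcal H_j)(I-\mathcal B_{m-1})\big),\qquad \mathcal B_m=I-(I-\nu\mathcal H_{j_m})(I-\mathcal B_{m-1}).$$

*Step 3 (stopping).* Report $\hat{\mathbf F}=\mathcal B_{\hat m}\mathbf Y$, where $\hat m$ minimizes $T(\mathcal B_m)$.

Ties are broken arbitrarily. As in the original algorithm, the selector tries a full step while the update takes a step of size $\nu$.

## 3 MS-$L_2$Boosting and the componentwise oracle

### 3.1 Exact errors for $AIC_c$, $BIC$ and $gMDL$

An oracle which observes $\mathbf f_j+\varepsilon$ and boosts $\mathcal H_j$ for $t$ iterations has risk

$$R_j(t)=\sum_k\big\{\rho_k^2\theta_{jk}^2+\sigma^2(1-\rho_k)^2\big\},\qquad \rho_k=\rho_k(t)=(1-\nu h_k)^t .$$

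Put $R_j^*=\min_{t\ge0}R_j(t)$ and $R^*=\sum_{j\in S}R_j^*$. Under (A1) and (A3), $R_j^*/n=O(n^{-2\alpha_j/(2\alpha_j+1)})$, which is the one-dimensional minimax rate.

The price of a degree of freedom is $\gamma(q)=2$ for $AIC_c$, $\gamma(q)=\log n$ for $BIC$, and $\gamma(q)=\log(n/q)$ for $gMDL$. Define

$$\gamma=\gamma\big(n^{1/(2\alpha+1)}\big),\qquad \omega=\frac{\gamma-2^{1/(2r)}}{2-2^{1/(2r)}},$$

$$\kappa_r=\max_{0\le\psi\le\pi/2}\Big\{\sin^2\psi-2r+2r(\cos\psi)^{1/(2r)}\cos\frac{\psi}{2r}\Big\}.$$

For cubic splines, $\kappa_2\approx0.099$.

**Theorem 1.** *Assume (A1)–(A4). For $AIC_c$ suppose that $\liminf\kappa_r\,\mathrm{df}/\log p>1$. For $BIC$ and $gMDL$ suppose that $\log p=o(\mathrm{df}\log n)$. Then, with probability tending to one, MS-$L_2$Boosting selects every covariate in $S$ by iteration $\hat m$, and no other covariate in any of its $M$ iterations. Moreover,*

$$\|\hat{\mathbf F}-\mathbf f\|^2=(1+o_P(1))\sum_{j\in S}\frac{\omega+2\alpha_j}{1+2\alpha_j}\,\omega^{-1/(2\alpha_j+1)}R_j^* .\tag{1}$$

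*In particular, $\|\hat{\mathbf F}-\mathbf f\|^2/R^*\to1$ in probability for $AIC_c$.*

With $AIC_c$, the ineffective covariates cost nothing to first order. In the setting of Proposition 1(c) with fixed $s$, the average squared error is of order $n^{-5/6}$, with no factor $\log p$.

Both $BIC$ and $gMDL$ exceed the oracle risk by a factor of order $(\log n)^{2\alpha/(2\alpha+1)}$. In this problem $gMDL$ therefore behaves like $BIC$. This agrees with the ranking that Bühlmann and Yu (2005, section 4.2) observed with thin plate splines, although our assumptions do not cover that base procedure.

Informally, the mechanism is as follows. After $t$ visits to an effective covariate, with $t$ near its optimum, another visit reduces $RSS$ by only about $d\,t^{1/(2r)-1}$, which tends to zero. An untouched noise covariate offers a reduction of order $\mathrm{df}$, so a selector based on $RSS$ prefers noise. But the trace also grows by only about $d\,t^{1/(2r)-1}$ in the first case, and by $\mathrm{df}$ in the second. Each covariate is thus judged on its own scale.

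### 3.2 The degrees of freedom of the base procedure

With $AIC_c$, it is the base procedure that protects against false selections. The constant $\kappa_r$ cannot be improved.

**Theorem 2.** *Assume (A1)–(A4) and $\limsup\kappa_r\,\mathrm{df}/\log p<1$. With probability tending to one, MS-$L_2$Boosting with $AIC_c$ selects a covariate outside $S$ by iteration $\hat m$.*

Hence a base procedure can be too weak for variable selection. The threshold does not depend on $\nu$. Theorem 2 concerns selection only, and does not assert that efficiency is lost below the threshold.

### 3.3 Irregular components and a look-ahead selector

The selector tries only one step, and so it can overlook a signal at high frequencies. We consider the following remedy, called *look-ahead boosting*. Start from $\mathcal B_0=0$ and use $AIC_c$. In iteration $m$, compute

$$\min_j\ \min_{1\le t\le M}T\big(I-(I-\nu\mathcal H_j)^t(I-\mathcal B_{m-1})\big).$$

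If this is not below $T(\mathcal B_{m-1})$, halt. Otherwise take a single step of size $\nu$ with a minimizing $j$. After halting, or after $M$ iterations, report the iterate with the smallest $T$.

**Theorem 3.** *(a) In any model of Theorem 1, one further covariate can be given a component satisfying (A3) with exponent $\alpha$ such that, with probability tending to one, MS-$L_2$Boosting never selects it and*

$$\min_{m\le M}n^{-1}\|\mathcal B_m\mathbf Y-\mathbf f\|^2\ge n^{-\alpha/(\alpha+r)-o(1)}.$$

*(b) Assume only (A1)–(A3) and $\mathrm{df}/\log(np)\to\infty$, and fix any $c_0>0$. With probability tending to one, look-ahead boosting selects no covariate outside $S$ and*

$$\|\hat{\mathbf F}-\mathbf f\|^2\le(1+o(1))R^*+n^{c_0}.$$

For $\alpha=r=2$, part (a) gives $n^{-1/2}$ in place of $n^{-4/5}$, so (A4) cannot be dropped from Theorem 1. Part (b) allows arbitrary sequences of components. It therefore holds uniformly over the classes described by (A3).

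## 4 Conclusions

For regular components and independent covariates, the trace penalty lets one greedy run tune a separate smoothing parameter for each covariate. With $AIC_c$ the result is asymptotically as good as the componentwise oracle, whereas $BIC$ and $gMDL$ oversmooth by a known amount. Looking ahead removes the need for regularity.

The results are asymptotic and require the degrees of freedom of the base procedure to grow slowly. Dependent covariates violate (A2), and we leave that case open.

## 5 Proofs

Rescaling $\mathbf Y$ shifts each criterion by a constant, so we take $\sigma=1$. The letter $\ell$ denotes a deterministic factor $n^{o(1)}\ge1$, and $c,C$ denote positive constants. All three may change from line to line. Bounds are uniform over covariates and iterations.

### 5.1 One covariate

Put $x=d(\nu t)^{1/(2r)}$, $B=\Gamma(1-1/(2r))$, $A_j=C_j2^{-\alpha_j/r}\Gamma(1+\alpha_j/r)$, and

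$$D(t)=\sum_k(1-\rho_k),\qquad v(t)=\sum_k(1-\rho_k)^2,\qquad \beta_j(t)=\sum_k\rho_k^2\theta_{jk}^2,$$

$$W_j(t)=2r\nu t\sum_k(2h_k-h_k^2)\rho_k^2(\theta_{jk}^2+1).$$

Then $R_j=\beta_j+v$, where $\beta_j$ decreases and $v$ increases.

**Lemma 1.** *Assume (A1) and (A3). Then $v\asymp D\asymp x$ for $1\le t\le2M$, and for all $t\ge0$,*

$$\sum_k\rho_k|\theta_{jk}|\le\ell\,(n\beta_j)^{1/4}.\tag{2}$$

*For fixed $\eta'>0$, uniformly in $n^{\eta'}\le t\le2M$,*

$$D\sim2r\nu t\sum_kh_k\rho_k\sim Bx,\qquad v\sim(2-2^{1/(2r)})Bx,\qquad \beta_j+\nu t\sum_kh_k\rho_k\theta_{jk}^2\le Cnx^{-2\alpha_j}+\ell .$$

*Under (A4), in the same range,*

$$\beta_j=(A_j+o(1))nx^{-2\alpha_j}+O(\ell),\qquad W_j\sim2\alpha_jA_jnx^{-2\alpha_j}+2^{1/(2r)}Bx .$$

*Proof.* By (A1), $1-\rho_k\le\min\{1,C(x/k)^{2r}\}$, and $1-\rho_k\ge c$ for $k\le x$. This gives the first claim.

By (A3) and Cauchy–Schwarz on dyadic blocks, $\sum_{k\ge K}|\theta_{jk}|\le\ell\sqrt{n/K}$. The left side of (2) is therefore at most $\sqrt{K\beta_j}+\ell\sqrt{n/K}$, and we optimize over $K$.

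Let $t\ge n^{\eta'}$. If $k/x\to y\in(0,\infty)$, then $\nu th_k\to y^{-2r}$ and $\rho_k\to\exp(-y^{-2r})$. The sums without $\theta$ are dominated Riemann sums. Their limits follow from $\int_0^\infty(1-e^{-by^{-2r}})\,dy=b^{1/(2r)}B$ and its derivative in $b$.

In the sums with $\theta_{jk}^2$, the weights are monotone or unimodal in $k$, and at most $C(e^{-ct}+e^{-c(x/k)^{2r}})$. Sum by parts against $\Theta_j$. The additive remainders in (A3) and (A4) contribute $O(\ell)$. Apart from these, the range $k/x\notin[\epsilon,1/\epsilon]$ contributes $O(\epsilon nx^{-2\alpha_j})$. On the remaining range, (A3) gives the upper bound. Condition (A4) gives the limits, by

$$\int_0^\infty e^{-by^{-2r}}2\alpha_jy^{-2\alpha_j-1}dy=\Gamma(1+\alpha_j/r)\,b^{-\alpha_j/r}$$

and its derivative at $b=2$. □

Write $e_{jk}=\phi_{jk}^T\varepsilon$ and $z_{jk}=\theta_{jk}+e_{jk}$, with $\theta_{jk}=0$ for $j\notin S$. For weights $a_k\ge0$, Laurent and Massart (2000, Lemma 1) show that

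$$\Big|\sum_ka_k(e_{jk}^2-1)\Big|\le2\|a\|_2\sqrt y+2\|a\|_\infty y\tag{3}$$

with probability at least $1-2e^{-y}$. Combine this with the Gaussian tail bound and a union bound. With probability tending to one, $\max|e_{jk}|\le\ell$, $|\|\varepsilon\|^2-n|\le\ell\sqrt n$, and for all $j\in S$ and $t\le2M$,

$$\begin{aligned}
\sum_k\{(1-\rho_k)e_{jk}-\rho_k\theta_{jk}\}^2&=R_j+O(\ell\sqrt{R_j}+\ell),\\
\sum_ke_{jk}\{(1-\rho_k)e_{jk}-\rho_k\theta_{jk}\}&=D+O(\ell\sqrt{R_j}+\ell),\\
2r\nu t\sum_k(2h_k-h_k^2)\rho_k^2z_{jk}^2&=W_j+O(\ell\sqrt{W_j}+\ell).
\end{aligned}\tag{4}$$

We work on this event from now on.

### 5.2 Arbitrary orders of selection

Consider any sequence of covariates, with step-sizes $\nu_i\in(0,1]$. For $a=(j,k)$, an *own step* is a step on covariate $j$. Let $\rho_a$ be the product of $1-\nu_ih_k$ over the own steps so far, and put $\bar D=\sum_a(1-\rho_a)$.

The current fit is $\sum_ab_a\phi_a$. An own step adds $\nu_ih_kU_a$ to $b_a$, where $U_a$ is the inner product of $\phi_a$ with the current residual. Define $u_a$, $w_a$ and $\xi_a$ by

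$$U_a=\rho_az_a+u_a,\qquad b_a=(1-\rho_a)z_a+w_a,\qquad \xi_a=\sum_{a'}\phi_a^T\phi_{a'}(\theta_{a'}-b_{a'}),$$

where $a'$ runs over the indices of the other covariates. The next lemma is deterministic. Its use of diagonal dominance to handle every order of updates follows Chazan and Miranker (1969).

**Lemma 2.** *Let $\mu\bar D\le1/2$ and $u^*=4\mu\|\theta\|_1+\max_a|e_a|$. Then*

$$|u_a|\le u^*,\qquad |w_a|\le\sum_{\text{own steps}}\nu_ih_k|u_a|\le(1-\rho_a)u^*,\tag{5}$$

*where $u_a$ in the sum is evaluated just before the step. The boosting operator satisfies*

$$|\phi_a^T(I-\mathcal B)\phi_a-\rho_a|\le8\mu^2\bar D.\tag{6}$$

*Proof.* Since $U_a=z_a-b_a+\xi_a$, we have $u_a+w_a=\xi_a$. An own step leaves $\xi_a$ unchanged and acts by

$$u_a\mapsto(1-\nu_ih_k)u_a,\qquad w_a\mapsto w_a+\nu_ih_ku_a=(1-\nu_ih_k)w_a+\nu_ih_k\xi_a.\tag{7}$$

Any other step leaves $w_a$ unchanged and adds the increment of $\xi_a$ to $u_a$.

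Thus $u_a$ is a sum of impulses, namely the initial value and the increments of $\xi_a$, each damped by later own steps. Their total size is at most $u_0=\mu(\|\theta\|_1+V)$, where $V$ is the $\ell_1$-length of the path of $b$. By telescoping, a unit impulse contributes at most $1-\rho_a$ to the sum in (5). So (5) holds with $u_0$ in place of $u^*$. It follows that

$$V\le\sum_a(1-\rho_a)(|z_a|+u_0)\le\|\theta\|_1+\bar D(\max|e_a|+u_0).$$

With $\mu\bar D\le1/2$ this gives $u_0\le u^*$.

For (6), apply (5) to the noiseless response $\phi_a$, for which $u^*=4\mu$. The coefficients of other covariates satisfy $|b_{a'}|\le4\mu(1-\rho_{a'})$, so $|\xi_a|\le4\mu^2\bar D$ at all times. By (7), $|w_a|$ has the same bound. Hence $|u_a|\le8\mu^2\bar D$. □

Call a run *short* if it has at most $2M$ steps on at most $s+1$ covariates, all of size $\nu$ except possibly the last. Then $\bar D\le\ell M^{1/(2r)}\le\ell n^{\zeta/2}$, so Lemma 2 applies. By (2) at $t=0$, $\|\theta\|_1\le\ell\sqrt n$, and hence $u^*\le\ell$. With $\bar\beta=\sum_a\rho_a^2\theta_a^2$, we obtain

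$$U_a=\rho_a\theta_a+O(\ell),\qquad \|b-\theta\|_1\le\ell\{(n\bar\beta)^{1/4}+\bar D\},\qquad n-\ell\sqrt n\le RSS\le\ell n.\tag{8}$$

The last claim uses $\|\varepsilon\|^2-2\max|e_a|\,\|b-\theta\|_1\le RSS\le\|\mathbf Y\|^2$.

Let $t_j$ count the visits to covariate $j$, and let $x_j$ be the corresponding value of $x$. A full trial step on $j$ lowers $RSS$ by $g_j=\sum_k(2h_k-h_k^2)U_{jk}^2$ and raises $q$ by $\tau_j=\mathrm{trace}(\mathcal H_j(I-\mathcal B))$. An actual step lowers $RSS$ by at least $\nu g_j$ and raises $q$ by $\nu\tau_j$.

By (6), $\tau_j$ differs from $\sum_kh_k\rho_k(t_j)$ by at most $\ell M^{1/(2r)}/n$. By Lemma 1 and monotonicity, that sum is at least $cM^{1/(2r)-1}$. Therefore, summing over steps for the second claim,

$$\tau_j=\big(1+O(\ell M/n)\big)\sum_kh_k\rho_k(t_j),\qquad q=\big(1+O(\ell M/n)\big)\bar D.\tag{9}$$

Finally, for $q\le\sqrt n$ and $RSS$ as in (8), direct calculation gives

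$$\frac{\partial T}{\partial RSS}\sim\frac n{RSS},\qquad\frac{\partial T}{\partial q}\sim\gamma(q),\qquad T=\mathrm{const}+n\log RSS+(1+o(1))q\gamma(q).\tag{10}$$

For $gMDL$ this also requires $q\ge1$ and $\|\mathbf Y\|^2-RSS\ge n/\ell$, which we check in the next proof.

### 5.3 The initial phase and what follows it

Fix $0<\eta<1/(3r+6)$. Let $m_0$ be the first iteration with $\max_j\beta_j(t_j)\le n^{1-\eta}$.

**Lemma 3.** *For MS-$L_2$Boosting under (A1)–(A4), and for look-ahead boosting under (A1)–(A3), we have $m_0\le\ell n^{(r+1)\eta}$. Up to iteration $m_0$, only covariates in $S$ are selected and $T$ decreases strictly.*

*Proof.* Suppose $\beta_j\ge\sqrt n$. By (A3) there is $K\le\ell\sqrt{n/\beta_j}$ with $\Theta_j(K)\le\beta_j/2$. By (8),

$$\sum_{k<K}U_{jk}^2\ge\beta_j/4-\ell K\ge\beta_j/8,\qquad\text{so}\qquad g_j\ge h_K\beta_j/8\ge\beta_j^{r+1}/(\ell n^r).\tag{11}$$

Under (A4), $\beta_j(0)\ge n/\ell$. So the first step of MS-$L_2$Boosting lowers $RSS$ by at least $n/\ell$, and $q\ge1$ thereafter by (9). This validates (10) for $gMDL$.

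Before $m_0$, (10) and (11) show that some trial step lowers $T$ by at least $n^{1-(r+1)\eta}/\ell$. The selected covariate therefore has $g_j\ge n^{1-(r+1)\eta}/\ell$. It lies in $S$, because $g_j\le\ell$ outside $S$ by (8).

For look-ahead boosting before $m_0$, try $t=M$ on a covariate with $\beta_j>n^{1-\eta}$. By (11), this lowers $RSS$ by at least $\beta_j/16$, and it raises $q$ by at most $\sqrt n$. The best trial $(j,t)$ thus lowers $RSS$ by at least $n^{1-\eta}/\ell$. By (8), its reduction is at most $2\beta_j+\ell D(t)$. So the selected covariate has $\beta_j\ge n^{1-\eta}/\ell$, and (11) applies to it.

In both cases each actual step lowers $RSS$ by at least $n^{1-(r+1)\eta}/\ell$ and raises $q$ by at most $\ell$. The claims follow by induction on the iteration, using (8) and (10). □

Put $\delta=\min\{\eta/8,(1-\zeta)/4\}$, $N=n^{(r+2)\eta}$, $\bar R=\sum_{j\in S}R_j(t_j)$ and $\mathcal E=n^{-\delta}\bar R+N$. Let $\rho_a^0$ be the value of $\rho_a$ at $m_0$, so that $\sum_a(1-\rho_a^0)\le\ell m_0$.

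**Lemma 4.** *Continue the first $m_0$ steps by arbitrary steps of size $\nu$ on covariates in $S$, up to total length $2M$. Then*

$$|\xi_a|\le\ell n^{-2\delta},\qquad |u_a|\le\ell(n^{-2\delta}+1-\rho_a^0),\tag{12}$$

$$\|\mathcal B\mathbf Y-\mathbf f\|^2=\bar R+O(\mathcal E),\qquad RSS-\|\varepsilon\|^2=\bar R-2\bar D+O(\mathcal E).\tag{13}$$

*In particular $RSS\sim n$. With $T_0$ not depending on the run,*

$$T-T_0=(1+o(1))\{\bar R+(\gamma(\bar D)-2)\bar D\}+O(N).\tag{14}$$

*For $AIC_c$, more precisely, $T-T_0=\bar R+O(\mathcal E)$.*

*Proof.* The bound on $\xi_a$ follows from $|\xi_a|\le\mu\|b-\theta\|_1$ and (8). By (5) at $m_0$ and (7) afterwards,

$$|w_a|\le\ell\{n^{-2\delta}(1-\rho_a)+1-\rho_a^0\}.$$

This gives the bound on $u_a=\xi_a-w_a$. It also gives $\|w\|_1\le\ell(n^{-2\delta}\bar D+m_0)$ and $\|w\|_2^2\le\ell(n^{-4\delta}\bar D+m_0)$.

Note that $\bar D\le C\bar R$ by Lemma 1. The squared error differs from $\|b-\theta\|_2^2$ by at most

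$$\mu\|b-\theta\|_1^2\le\ell\big(\bar\beta^{1/2}+\bar D^2/\sqrt n\big)=O(\mathcal E).$$

Also $b_a-\theta_a=\{(1-\rho_a)e_a-\rho_a\theta_a\}+w_a$. The first line of (4) and the bound on $\|w\|_2$ now give the first part of (13).

For the second part, use

$$RSS-\|\varepsilon\|^2=\|\mathcal B\mathbf Y-\mathbf f\|^2-2\sum_ae_a(b_a-\theta_a),$$

the second line of (4), and the bound on $\|w\|_1$.

Both $RSS/n$ and $\|\varepsilon\|^2/n$ are now $1+O(n^{-\delta})$. Linearizing the logarithm and using (9) and (10) yields (14). For $AIC_c$, the penalty is a constant plus $2q(1+O(n^{-1/2}))$, which gives the last claim. □

### 5.4 Ineffective covariates

Let $Q_j=\sum_k(2h_k-h_k^2)e_{jk}^2$.

**Lemma 5.** *Assume (A1) and (A2). If $\liminf\kappa_r\mathrm{df}/\log p>1$, then for some $\epsilon>0$, $\max_{j\notin S}Q_j\le(2-\epsilon)\mathrm{df}$ with probability tending to one. If $\limsup\kappa_r\mathrm{df}/\log p<1$, then for some $\epsilon>0$, this maximum is at least $(2+\epsilon)\mathrm{df}$ with probability tending to one.*

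*Proof.* Let $h(y)=(1+y^{2r})^{-1}$ and $H=\int_0^\infty h$, so that $\mathrm{df}\sim Hd$. For $u<1/2$,

$$\frac{\log\mathbb Ee^{uQ_j}}{\mathrm{df}}\to\Lambda(u)=-\frac1{2H}\int_0^\infty\log\{1-2u(2h-h^2)\}\,dy .$$

For $2u=\sin^2\psi$ and $z=e^{i\psi}\cos\psi$, the expression in braces equals $|1+zy^{-2r}|^2/(1+y^{-2r})^2$. Integration by parts, scaling and analytic continuation give $\int_0^\infty\log(1+zy^{-2r})\,dy=2rHz^{1/(2r)}$. Hence

$$\Lambda(u)=2r\big(1-\mathrm{Re}\,z^{1/(2r)}\big).$$

On $[0,1/2)$, $\Lambda'$ increases from $1+1/(2r)$ to infinity. Exponential tilting, as in the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998), gives

$$P(Q_j\ge y\,\mathrm{df})=\exp\{-(\Lambda^*(y)+o(1))\mathrm{df}\},\qquad y>1+1/(2r).$$

Here $\Lambda^*(y)=\sup_u\{uy-\Lambda(u)\}$ is continuous and $\Lambda^*(2)=\kappa_r$. A union bound proves the first claim.

For the second, truncate $Q_j$ at $K=\lceil d\log n\rceil$, which does not change $\Lambda$. Let $\mathcal A_j$ be the event that the truncated sum is at least $(2+\epsilon)\mathrm{df}$ and that $\sum_{k\le K}e_{jk}^2\le K^2$. The latter requirement fails with probability at most $e^{-cK^2}$. So $(p-s)P(\mathcal A_j)\to\infty$ for small $\epsilon$.

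For $j\ne j'$, the $2K$ Gaussian variables involved have a covariance matrix within $\mu K$ of the identity in operator norm. On $\mathcal A_j\cap\mathcal A_{j'}$, their density is therefore $\exp(O(\mu K^3))=1+o(1)$ times the standard one. Thus $P(\mathcal A_j\cap\mathcal A_{j'})\sim P(\mathcal A_j)^2$, and Chebyshev's inequality finishes the proof. □

### 5.5 Proofs of the main results

**Proof of Theorem 1.** Choose $\eta$ with $(r+2)\eta<1/(2\max_j\alpha_j+1)$. By Lemma 1 there is $\eta'>0$ such that $t_j\ge n^{\eta'}$ for all $j\in S$ from iteration $m_0$ on. Let $I_j$ be the decrease of $T$ under a full trial step on $j$. While Lemma 4 applies, (8) and (10) give

$$I_j=(1+o(1))g_j-(1+o(1))\gamma(\bar D)\tau_j.\tag{15}$$

*No false selection.* For an untouched $j\notin S$, we have $U_{jk}=e_{jk}+\xi_{jk}$. So $\sqrt{g_j}=\sqrt{Q_j}+o(1)$ by (12), and $\tau_j\sim\mathrm{df}$ by (9). For $AIC_c$, Lemma 5 gives $I_j\le-c\,\mathrm{df}$. The same holds for $BIC$ and $gMDL$, since (3) gives $\max_jQ_j=o(\mathrm{df}\log n)$ with probability tending to one.

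For $j\in S$, on the other hand, $I_j\ge-\ell\,t_j^{1/(2r)-1}=-o(1)$. By induction, no covariate outside $S$ is ever selected. Lemma 3 gives $\hat m\ge m_0$, which proves the claims on selection.

*The gain of an effective covariate.* Let $\chi_j=\sum_k(2h_k-h_k^2)u_{jk}^2\ge0$. Expand $U_{jk}=\rho_kz_{jk}+u_{jk}$ in $2r\nu t_jg_j$. The main term is $(1+o(1))W_j$ by (4). By Cauchy–Schwarz, Lemma 1 and (12), the cross term is at most

$$C\Big(\nu t_j\sum_kh_k\rho_kz_{jk}^2\Big)^{1/2}\Big(\nu t_j\sum_kh_k\rho_ku_{jk}^2\Big)^{1/2}\le\ell\,W_j^{1/2}(n^{-4\delta}x_j+m_0)^{1/2}.$$

This is $o(W_j)$, because $W_j\ge c\max\{x_j,n^{1/(2\alpha_j+1)}\}$. Hence

$$2r\nu t_jg_j=(1+o(1))W_j+2r\nu t_j\chi_j,\qquad 2r\nu t_j\tau_j\sim Bx_j.\tag{16}$$

A single $\chi_j$ need not be negligible, but its sum over time is. Bound one factor $|u_{jk}|$ by (12) and sum the other by (5). This gives

$$\sum_{\text{steps on }j\text{ after }m_0}\nu\chi_j\le\ell(n^{-2\delta}x_j+m_0).\tag{17}$$

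*All covariates reach their optimal counts together.* Let

$$G_j(x)=A_jnx^{-2\alpha_j}+(\gamma-2^{1/(2r)})Bx .$$

Its minimizer is $x_j^*=n^{1/(2\alpha_j+1)+o(1)}$, corresponding to a count $t_j^*$. We have $m_0=o(t_j^*)$ and $\sum_{j\in S}t_j^*=o(M)$. By (15), (16) and Lemma 1,

$$\frac{2r\nu t_jI_j}{Bx_j}=(1+o(1))\Big\{(\gamma-2^{1/(2r)})\Big(\frac{x_j^*}{x_j}\Big)^{2\alpha_j+1}+2^{1/(2r)}+\frac{2r\nu t_j\chi_j}{Bx_j}\Big\}-(1+o(1))\gamma(\bar D).\tag{18}$$

Fix a small $\epsilon>0$. Consider the iterations from $m_0$ on during which all $t_j\le(1+2\epsilon)t_j^*$ and some $t_j<(1-\epsilon)t_j^*$. In this period $\bar D\le n^{1/(2\alpha+1)+o(1)}$, so $(1-o(1))\gamma\le\gamma(\bar D)\le2\gamma$.

Throughout the period, some $I_j$ is positive. To see this, take $j_0$ with $\alpha_{j_0}=\alpha$. If $x_{j_0}/x_{j_0}^*$ is below a small constant, then $I_{j_0}>0$ by (18). Otherwise $\gamma(\bar D)\sim\gamma$, and (18) gives $I_j>0$ whenever $t_j<(1-\epsilon)t_j^*$. So every selected covariate has $I_j>0$.

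By (18), a step on $j$ with $t_j\ge(1+\epsilon)t_j^*$ then requires $\chi_j\ge c_\epsilon x_j^*/t_j^*$. By (17), there are only $o(t_j^*)$ such steps. Hence the period cannot end by a count exceeding $(1+2\epsilon)t_j^*$. It ends at some $m^\circ<M$ with $|t_j/t_j^*-1|\le2\epsilon$ for all $j\in S$.

*Stopping.* Let $G^*=\sum_{j\in S}G_j(x_j^*)=n^{1/(2\alpha+1)+o(1)}$. By (14) and Lemma 1, $T-T_0\le(1+O(\epsilon))G^*$ at $m^\circ$. As $\epsilon$ is arbitrary, $T-T_0\le(1+o(1))G^*$ at $\hat m$.

In particular $\bar R\le2G^*$ at $\hat m$. The variance terms bound $\bar D$ from above, and the bias of $j_0$ bounds it from below. So $\bar D=n^{1/(2\alpha+1)+o(1)}$ and $\gamma(\bar D)\sim\gamma$. Therefore $\sum_jG_j(x_j)\le(1+o(1))G^*$.

With $y=x_j/x_j^*$, the ratio $G_j(x_j)/G_j(x_j^*)$ equals $(y^{-2\alpha_j}+2\alpha_jy)/(1+2\alpha_j)$. This has its unique minimum at $y=1$. So for each $\epsilon>0$,

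$$|y^{-2\alpha_j}-1|+|y-1|\le\epsilon+C_\epsilon\{G_j(x_j)/G_j(x_j^*)-1\}.$$

Multiply by $G_j(x_j^*)\asymp R_j(t_j^*)$ and sum over $j$. This shows that $\bar R\sim\sum_jR_j(t_j^*)$ at $\hat m$.

At $x_j^*$, the squared bias is $\omega^{2\alpha_j/(2\alpha_j+1)}$ times its value for $\gamma=2$, and the variance is $2\alpha_j/\omega$ times the squared bias. For $\gamma=2$ we have $R_j(t_j^*)\sim R_j^*$, since counts outside $[n^{\eta'},2M]$ are excluded by the monotonicity of $\beta_j$ and $v$. Together with (13), this proves (1). □

**Proof of Theorem 2.** Choose $\eta$ as above and work on the second event of Lemma 5. Suppose that only covariates in $S$ are used up to $\hat m$. Then $\hat m\ge m_0$, and (15)–(17) hold from $m_0$ to $\hat m$.

At each of these iterations some $j\notin S$ has $I_j\ge\epsilon\,\mathrm{df}/2$. Since all $\tau_j\le(1+o(1))\mathrm{df}$, the covariate selected next has $g_j\ge2\tau_j+\epsilon\,\mathrm{df}/3$. Its actual step lowers $T$. This forces $\hat m=M$.

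Some $j\in S$ is then visited at least $M/s$ times. For $t_j\ge M/(2s)$, Lemma 1 gives $W_j/t_j\le\ell(nt_j^{-2}+t_j^{-1/2})\to0$. By (16), each such visit has $\chi_j\ge1$. The sum in (17) is thus at least $M/\ell$, whereas its upper bound is at most $\sqrt n$. This is a contradiction. □

**Proof of Theorem 3.** (a) Give one covariate $j\notin S$ the component $\theta_0\phi_{jK}$, where

$$K=\lceil n^{1/(2\alpha+2r)}d\log n\rceil,\qquad\theta_0^2=nK^{-2\alpha}=n^{r/(\alpha+r)-o(1)}.$$

It satisfies (A3), with $\theta_0^2\le\sqrt n$ and $h_K\theta_0^2\to0$. So it plays no role in the definition of $m_0$, and $g_j\le\ell$ before $m_0$. Afterwards $\sqrt{g_j}=\sqrt{Q_j}+o(1)$.

The proofs of Lemmas 3 and 4 and of the absence of false selections thus apply unchanged, and $j$ is never selected. By (8), $\|\mathcal B_m\mathbf Y-\mathbf f\|\ge|U_{jK}-e_{jK}|\ge\theta_0-\ell$ for all $m\le M$.

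(b) Choose $\eta$ with $(r+2)\eta<c_0/2$. By (3) and $\mathrm{df}/\log(np)\to\infty$, with probability tending to one,

$$\sum_k(1-\rho_k^2)e_{jk}^2\sim2D(t)-v(t)\qquad\text{uniformly in }j\notin S,\ 1\le t\le M .$$

From $m_0$ on, a trial $(j,t)$ with $j\notin S$ lowers $RSS$ by $(1+o(1))(2D(t)-v(t))$, by (12). It raises $q$ by $(1+o(1))D(t)$, by (6). Since $v\ge cD$, it raises $T$. By induction, no such covariate is selected.

Let $t_j^\circ$ minimize $R_j$. Lemma 1 gives $R_j^*\le Cn^{1/(2\alpha_j+1)}$. Hence $t_j^\circ\le Cn^{2r/(2r+1)}$ and $\sum_jt_j^\circ<M$. Before $m_0$, a covariate is selected only when $\beta_j\ge n^{1-\eta}/\ell>R_j^*$, which implies $t_j<t_j^\circ$.

Let $m^\circ\ge m_0$ be the first time at which the algorithm halts or is about to select a covariate with $t_j=t_j^\circ$. Then $m^\circ<M$, and all $t_j\le t_j^\circ$ at that time. Further steps on a covariate with $t_j=t_j^\circ$ cannot lower $\bar R$. So in either case, by Lemma 4, the best trial at $m^\circ$ lowers $T$ by at most $O(\mathcal E)$.

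Compare this with the trials $(j,t_j^\circ-t_j)$. We get $R_j(t_j)-R_j^*=O(\mathcal E)$ for every $j\in S$. Since $sn^{-\delta}\to0$, summing gives $\bar R\le(1+o(1))R^*+O(sN)$ at $m^\circ$.

The reported iterate is not earlier than $m_0$, and its criterion is no larger than at $m^\circ$. Lemma 4 transfers the bound to its squared error. □

**Proof of Proposition 1.** (a) On the knots $1,\ldots,n$, the spline has penalty matrix $\Delta^TJ^{-1}\Delta$ (Green and Silverman, 1994, chapter 2). Here $\Delta$ is the $(n-2)\times n$ matrix of second differences, $J=I+L/6$, and $L$ is tridiagonal with entries $1,-2,1$. Apart from constant and linear vectors, the eigenvectors are $\phi=\Delta^TV$ with $\Delta\Delta^TV=\lambda JV$.

The matrix $\Delta\Delta^T-L^2$ is positive semidefinite of rank two. By interlacing, the $k$th smallest $\lambda$ lies between $\tilde\lambda_k$ and $\tilde\lambda_{k+2}$, where

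$$\tilde\lambda_k=\frac{l_k^2}{1-l_k/6},\qquad l_k=4\sin^2\frac{\pi k}{2n-2}.$$

Only the lower bound is needed for $k>\sqrt n$. This proves (A1).

We next bound the entries of a unit eigenvector. Index $V$ by $2,\ldots,n-1$, extend it by zeros, and write $\nabla^2$ for the second difference. Then $\phi=\nabla^2V$, and $\nabla^2\phi=\lambda(V+\phi/6)$ at interior knots. Let $-a_1<0<a_2$ solve $y^2=\lambda(1+y/6)$. Since $\lambda\le48$, we have $a_1\le4$ and $a_2\le3a_1$. The vectors $P=a_2V-\phi$ and $E=a_1V+\phi$ satisfy

$$\nabla^2P=-a_1P,\qquad\nabla^2E=a_2E,\qquad\phi=\frac{a_2E-a_1P}{a_1+a_2}.$$

The maximum of $|E|$ occurs at an endpoint, where $|E|=|P|$. Hence $\|\phi\|_\infty\le\|P\|_\infty$. Also $1=\lambda V^TJV\ge a_2^2\|V\|^2/9$, so $\|P\|\le4$.

As $P$ is a sampled sinusoid, $|P_i|\le2|P_{i+l}|+|P_{i+2l}|$. Square this and average over about $n/4$ admissible shifts $l$. The result is $\|\phi\|_\infty\le C/\sqrt n$, which also holds for the linear eigenvector.

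The ranks are independent uniform permutations. So $\phi_{jk}^T\phi_{j'k'}$ is a centered function of a uniform permutation, and a transposition changes it by at most $C/n$. By Maurey (1979), such a function exceeds $y$ in absolute value with probability at most $2e^{-cny^2}$. A union bound gives (A2).

(b) On an equispaced grid, the minimum property of natural splines bounds the penalty of $\mathbf f_j$ by $Cn^{-3}\int(f_j'')^2$. Hence $\Theta_j(k)\le Cnk^{-4}$. With probability tending to one, the order statistics of all covariates in $S$ are within $\ell/\sqrt n$ of the grid and have spacings at most $\ell/n$. Passing from the grid to them changes $\sqrt{\Theta_j(k)}$ by at most $\ell$. This gives the first bound in (A3).

The squared first differences of $\mathbf f_j$ sum to at most $\ell/n$. Split its discrete cosine expansion at frequency $k$. The high part has squared norm at most $\ell nk^{-2}$, and the low part has spline penalty at most $\ell k^2n^{-3}$. The eigenvalue bounds now give $\Theta_j(k)\le\ell nk^{-2}$.

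(c) By the argument for (b), it suffices to treat the grid and the range $k\to\infty$, $k\le\sqrt n$. Then $a_1\sim a_2\sim a=(\pi k/n)^2$. Take $\phi$ even or odd about the center, with first entry $\phi(1)$.

The vector $E$ is a hyperbolic cosine or sine with $E_1=\phi(1)$. So $E_2-E_1\sim-\sqrt a\,\phi(1)$ and $\|E\|^2=o(n\phi(1)^2)$. From $V_1=0$ and $V_2=\phi(1)$ we get $P_1=-\phi(1)$ and $P_2-P_1\sim\sqrt a\,\phi(1)$. Thus $P$ has amplitude asymptotic to $\sqrt2|\phi(1)|$, and $\|\phi\|=1$ gives $\phi(1)^2\sim4/n$.

Now $\theta_{jk}=V^T\Delta\mathbf f_j$, where $\Delta\mathbf f_j=(n-1)^{-2}f_j''+O(n^{-4})$ and $(a_1+a_2)V=\nabla^2(E/a_2-P/a_1)$. Summing by parts twice gives

$$\theta_{jk}=n^{-2}a^{-3/2}\phi(1)\{f_j''(0)\pm f_j''(1)+o(1)\},$$

with the sign determined by the parity of $\phi$. Interlacing within the even and the odd vectors shows that their numbers among the first $k$ eigenvectors differ by $O(1)$. Summing the squares gives (A3) and (A4) with $\alpha_j=5/2$ and $C_j=4\{f_j''(0)^2+f_j''(1)^2\}/(5\pi^6)$. □
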